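# Store Only What the Layer Forgets! The Sharp Memory Cost of Lossless Backpropagation in Wide Gaussian ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation compression stores a quantized copy of each layer's input, so every saved bit is paid for with gradient error. We show that this trade-off can be removed when the decoder uses the layer's weights and output. We study algorithms that process one example and visit each layer once forwards and once backwards, in a Gaussian ReLU network of width $n$ and depth $L=o(n)$. At any precision of $P$ bits with $6\log_2 n\le P=o(\sqrt n)$, all activations can be recovered bit for bit, with high probability, using $(\beta_*+o(1))nL+O(nP)$ bits of expected memory. The constant $\beta_*$ is given by a scalar variational formula and depends on neither $P$ nor $L$. It lies between 0.36 and 0.89, below the cost of the ReLU mask alone. It is also optimal: any such algorithm whose relative gradient error tends to zero needs $(\beta_*-o(1))n(L-2)$ bits.

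The optimal code has no running-time guarantee. We therefore give a second code, which is lossless for arbitrary weights and takes $O(n^3)$ real operations per layer in this range of $P$. Under the same assumptions it stores at most $1.76+o(1)$ bits per activation, plus the $O(nP)$ term.

## 1. Introduction

Backpropagation consumes activations in the reverse of the order in which they are produced. Keeping them until they are needed is a main reason why training is **memory-bounded**. A common remedy is to quantize them. TINYSCRIPT (Fu et al., 2020) fits a Weibull law to each tensor and places the quantization points so as to minimize variance. It reports accuracy close to full precision at 2.3–3.2 bits per value, and it asks how the required number of bits grows with depth.

Such methods describe each activation by itself, so a more accurate gradient requires a longer description. Yet when the backward pass reaches a layer, it already holds the layer's weights and output. These carry much information about the input.

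For ReLU networks this looks unhelpful at first, because a ReLU layer erases half of its coordinates. However, its input also came from a ReLU and is half zero. The number of surviving equations therefore nearly equals the number of unknowns. This leads to our question: *how many bits per activation does backpropagation need if it stores only what each layer forgets?*

We answer it for the Gaussian multilayer perceptron analyzed by Fu et al., with equal widths and one example. The algorithms we consider make one forward and one backward sweep. Our contributions are as follows.

* For any chain of discrete layers with independent parameters, we determine the memory needed to replay it backwards. Up to a small additive term, it is the entropy of the input plus the information that each layer's output carries about that layer's parameters (Theorem 1).

* For Gaussian ReLU networks with $L=o(n)$ and $6\log_2n\le P=o(\sqrt n)$, lossless recovery costs $\beta_*<0.89$ bits per activation, apart from two working vectors (Theorems 3 and 5). No two-sweep algorithm can lower this constant, even if it only approximates the gradient to a vanishing relative error (Theorem 4).

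* We give a polynomial-time lossless code for arbitrary weights (Theorem 2). It attains 1.76 bits in the same Gaussian setting. We also bound its length for all inputs and all weights near the initialization (Theorem 6).

## 2. Related Works

**Lossy Activation Compression** Chakrabarti & Moseley (2019), Fu et al. (2020) and Chen et al. (2021) store a few bits per activation and accept the resulting noise. Wei et al. (2026) study which operators remain unbiased under compression. We introduce no error beyond that of the forward arithmetic.

**Lossless Storage** BitSparse (Zhu et al., 2026) keeps the positive ReLU outputs and their positions. At word length $P$ and density one half, this takes about $P/2+1$ bits per activation. Novikov & Oseledets (2024) avoid storing the input of a pointwise nonlinearity by inverting it, but they keep its output. Both costs grow linearly in $P$.

**Reversible Computation** Recording only discarded information goes back to Bennett (1973). The closest works to ours are Maclaurin et al. (2015) and MacKay et al. (2018). They reverse momentum updates and specially designed recurrent cells by buffering the bits lost in multiplications. Gomez et al. (2017) make the architecture invertible, and Krylov et al. (2024) reconstruct cotangents for layers with surjective Jacobians. We treat the ordinary square ReLU layer, which is not globally injective (Puthawala et al., 2022). We know of no earlier precision-independent bound for this layer, nor of a matching lower bound.

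**Checkpointing** Recomputation (Griewank, 1992; Chen et al., 2016) saves memory by visiting layers more often. It lies outside our model, and our lower bound does not restrict it.

**Information-theoretic Tools** We use the entropy formula of Barbier et al. (2019) for noisy generalized linear models. Gabrié et al. (2018) applied such formulas to deep networks. Our problem is noiseless, and its precision grows with $n$, so further arguments are needed. Splitting the loss into a Jacobian term and a folding term follows an idea of Ruelle (1996). Jacobian terms also appear in lossless coding with flows (Ho et al., 2019). Our efficient code uses the nearest-plane recursion of Babai (1986).

## 3. Methodology

This section fixes the model and describes our scheme, called REWIND. Entropies are in nats, and all proofs are in the appendices.

### 3.1. Overview and Problem Formulation

Write $t_+=\max(t,0)$. Given an input $v_0\in\mathbb R^n$, matrices $W_\ell\in\mathbb R^{n\times n}$ and a readout vector $a$, the network computes

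$$v_\ell=(W_\ell v_{\ell-1})_+,\qquad f=\langle a,v_L\rangle .$$

Let $D_\ell$ be the diagonal 0/1 matrix marking the positive entries of $v_\ell$. The gradient $G_\ell=\partial f/\partial W_\ell$ is given by

$$m_L=a,\qquad g_\ell=D_\ell m_\ell,\qquad m_{\ell-1}=W_\ell^Tg_\ell,\qquad G_\ell=g_\ell v_{\ell-1}^T .$$

Let $[\,\cdot\,]_\delta$ round each coordinate to the nearest multiple of $\delta=2^{-P}$. The fixed-point forward pass is

$$x_0=v_0,\qquad x_\ell=[(W_\ell x_{\ell-1})_+]_\delta .$$

Our *baseline* stores every $x_\ell$, reads the masks from them, and rounds each $m_\ell$ to the same grid. It keeps order $nLP$ bits.

**Definition 1.** *A two-sweep algorithm visits the layers in the order $1,\dots,L,L,\dots,1$. During a visit it sees that layer's weights and may perform any computation. Between visits it keeps only a finite binary string, its state. It outputs an estimate $\hat G_\ell$ during its second visit to layer $\ell$. It may read $v_0$, $a$ and independent random coins at any time. Its memory is the greatest length of its state.*

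Scratch space used within one visit is not counted. The *turn* is the moment between the two sweeps.

### 3.2. Modeling of Lost Information

We first consider a general architecture. Let $x_0,\theta_1,\dots,\theta_L$ be independent. Let $x_\ell=F_\ell(x_{\ell-1},\theta_\ell)$, and assume that every $x_\ell$ is discrete with finite entropy. Here $x_0$ is shown only to the forward sweep. An algorithm *replays* the chain if it outputs $x_L$ from its state at the turn, and outputs $x_{\ell-1}$ during its second visit to layer $\ell$.

**Theorem 1.** *Let $\Lambda=H(x_0)+\sum_{\ell=1}^L I(x_\ell;\theta_\ell)$. If a two-sweep algorithm replays the chain and its state at the turn has expected length $M$, then*

$$M\ln2+\ln\big(e(M+1)\big)\ge\Lambda .$$

*Some two-sweep algorithm replays the chain with $M\le\Lambda/\ln2+L+1$.*

The entropy of an activation grows without bound as the precision increases. Its information about the weights need not grow, and this is what we exploit.

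### 3.3. Searching of the Optimal Code

Put $\sigma_\ell=\sqrt{2/n}\,\|x_\ell\|$. Algorithm 1 works with any code that is prefix-free given the decoder's side information.

**Algorithm 1** REWIND

1. **for** $\ell=1,\dots,L$: compute $x_\ell$. If $\ell\ge2$, push a codeword for $x_{\ell-1}$ given $(x_\ell,W_\ell)$ onto a stack. Discard $x_{\ell-1}$.
2. Set $\hat m\leftarrow[a]_\delta$.
3. **for** $\ell=L,\dots,1$:
   - Pop and decode $x_{\ell-1}$, or read $v_0$ if $\ell=1$.
   - Let $\hat g$ be $\hat m$ restricted to the support of $x_\ell$, and output $\hat G_\ell=\hat g\,x_{\ell-1}^T$.
   - Set $\hat m\leftarrow[W_\ell^T\hat g]_\delta$ and discard $x_\ell$.

The algorithm stops with *overflow* as soon as some $\sigma_\ell\notin[\frac12,2]$ or $\|\hat m\|>n^3$.

For Gaussian weights, the *optimal code* is a Shannon code for the conditional law of $x_{\ell-1}$ given $(x_\ell,W_\ell,\sigma_{\ell-2})$. We also push $\sigma_{\ell-2}$. It takes $O(P+\log n)$ bits, because $\sigma_0$ is known and $\|x_k\|^2/\delta^2$ is an integer for $k\ge1$.

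### 3.4. Implementation and Complexity Analysis

We do not know how to compute the optimal code efficiently. The next code is explicit and assumes nothing about the weights.

Work in grid units, so that $x\in\{0,\dots,2^p\}^n$ and $y=[(Wx)_+]_1$. Let $A$ and $R$ be the supports of $x$ and $y$, of sizes $s$ and $s'$. Define

$$J=W_{R,A},\qquad \Omega=J^TJ+\frac{4^{-p}}{n}I_s .$$

Below, the coordinates in $A$ are numbered $1,\dots,s$.

**Algorithm 2** Encoding $x$ given $(y,W)$

1. Write $A$ using $n$ bits.
2. Compute $\hat x=\Omega^{-1}J^Ty_R$. Factor $\Omega=U^TU$, where $U$ is upper triangular with positive diagonal $d_1,\dots,d_s$.
3. **for** $j=s,\dots,1$: set $\bar x_j=\hat x_j-d_j^{-1}\sum_{k>j}U_{jk}(x_k-\hat x_k)$. Arithmetic-code $x_j$, giving each integer $k$ the mass of $[k-\frac12,k+\frac12]$ under $\mathcal N\big(\bar x_j,\,1/(2\pi d_j^2)\big)$.

The decoder performs the same recursion.

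**Theorem 2.** *For every $W$ and $x$, Algorithm 2 is lossless and writes at most*

$$n+2+\frac1{\ln2}\Big(\pi\|y_R-Jx_A\|^2+\pi+\tfrac12\ln\det(I+\Omega^{-1})\Big)\tag{1}$$

*bits. Encoding and decoding take $O(n^3+np)$ real operations and evaluations of the Gaussian distribution function.*

When Algorithm 1 uses this code, we take $p=2P$.

## 4. Analysis

**Assumption 1.** *The input is fixed, with $\|v_0\|^2=n/2$. The entries of the $W_\ell$ are independent $\mathcal N(0,2/n)$ variables, and $a\sim\mathcal N(0,I_n)$ is independent of them.*

No gradient-independence assumption is needed. Asymptotic notation refers to $n\to\infty$.

### 4.1. The Optimal Number of Bits

For independent standard Gaussians $Z$ and $N$, define

$$c_*=\sup_{t\ge0}\ \inf_{r\ge0}\left\{I\big(Z_+;\sqrt t\,Z+N\big)-I\big(Z_+;\sqrt r\,Z_++N\big)+\frac{r}{4(1+t)}\right\},\qquad \beta_*=\frac{c_*}{\ln2}.\tag{2}$$

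**Theorem 3.** *Under Assumption 1, let $L=o(n)$ and $6\log_2n\le P=o(\sqrt n)$. Algorithm 1 with the optimal code has expected memory at most*

$$(\beta_*+o(1))\,nL+O(nP).$$

*With probability $1-o(1)$ it does not overflow, it recovers every $x_\ell$, and its outputs equal those of the baseline and satisfy*

$$\|\hat G_\ell-G_\ell\|_F\le n^52^{-P}\|G_\ell\|_F\quad\text{for all }\ell .$$

**Theorem 4.** *For every $\eta>0$ there are $\varepsilon>0$ and $n_0$ with the following property. Let Assumption 1 hold with $n\ge n_0$ and $3\le L\le2^{n/2}$. Suppose a two-sweep algorithm satisfies*

$$\mathbb P\big(\|\hat G_\ell-G_\ell\|_F>\varepsilon\|G_\ell\|_F\big)\le\varepsilon\quad\text{for each }\ell .$$

*Then its expected memory is at least $(\beta_*-\eta)\,n(L-2)$. This remains true if the forward sweep sees all weights at once and the backward sweep may remember everything it has seen.*

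**Theorem 5.** *We have $\frac14\le c_*<0.614$. Hence $0.36<\beta_*<0.89$.*

**Remark 1.** *If also $P=o(L)$, then Theorems 3 and 4 match, and the optimal memory is $(\beta_*+o(1))nL$. To leading order, a relative error as small as $e^{-o(\min(L,\sqrt n))}$ then costs no more than an error that tends to zero arbitrarily slowly. The rate also does not increase with depth in this range.*

**Remark 2.** *The proof splits the cost into two parts. Given the support of its input, a layer is linear on its active outputs, and undoing its volume contraction costs at most $1/4$ nat per neuron. Identifying the support costs at most $c_*-1/4$ nats. In particular, the masks need not be stored explicitly.*

### 4.2. Understanding the Efficient Code

**Theorem 6.** *(a) Under the hypotheses of Theorem 3, Algorithm 1 with the code of Algorithm 2 has the same outputs, and its expected memory is at most $(1.76+o(1))nL+O(nP)$.*

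*(b) Let $W^0$ have independent $\mathcal N(0,2/n)$ entries. With probability at least $1-e^{-n}$, the following holds simultaneously for all $W$, all $p\ge\log_2(2n)$ and all $x\in\{0,\dots,2^p\}^n$. Algorithm 2 writes at most*

$$Cn+Cp\Big((s-s')_++\sqrt n+\big(n\|W-W^0\|_F\big)^{2/3}\Big)$$

*bits, where $C$ is an absolute constant.*

**Remark 3.** *In part (b) the weights and inputs may depend on $W^0$ arbitrarily, as they do during training. The cost is $O(1)$ bits per activation whenever $p\le\sqrt n$, $\|W-W^0\|_F=O(\sqrt n/p^{3/2})$ and $(s-s')_+=O(n/p)$. We do not claim that every training run satisfies these conditions.*

## 5. Comparison

The table omits the $O(nP)$ bits of working vectors. The TINYSCRIPT figure was measured on convolutional networks, whereas ours are asymptotic bounds under Assumption 1. We report no experiments.

| Method | Bits per activation | Error added by storage |
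|---|---|---|
| Store all activations | about $P$ | none |
| Store nonzeros and positions | about $P/2+1$ | none |
| TINYSCRIPT | 2.3–3.2 | quantization variance |
| REWIND, efficient code | at most 1.76 | none |
| REWIND, optimal code | $\beta_*<0.89$ | none |
| Any two-sweep algorithm | at least $\beta_*>0.36$ | vanishing |

## 6. Conclusion and Possible Future Works

For two-sweep backpropagation through a wide Gaussian ReLU network, in the range of Remark 1, the optimal memory is a fixed constant below one bit per activation. This constant is attained without any loss from storage.

Three directions remain. First, our efficient decoder takes cubic time per layer and example, while an ordinary backward step takes quadratic time. We also do not know whether polynomial time can reach $\beta_*$. Second, our codes apply to each example of a batch, but the lower bound covers only one example. Third, Theorem 1 applies to convolutional and attention layers, for which the information $I(x_\ell;\theta_\ell)$ remains to be evaluated.

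## References

Babai, L. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 1986.

Banaszczyk, W. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 1993.

Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborová, L. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

Bennett, C. H. Logical reversibility of computation. *IBM Journal of Research and Development*, 1973.

Chakrabarti, A. and Moseley, B. Backprop with approximate activations for memory-efficient network training. *NeurIPS*, 2019.

Chen, J. et al. ActNN: Reducing training memory footprint via 2-bit activation compressed training. *ICML*, 2021.

Chen, T., Xu, B., Zhang, C., and Guestrin, C. Training deep nets with sublinear memory cost. arXiv:1604.06174, 2016.

Fu, F., Hu, Y., He, Y., Jiang, J., Shao, Y., Zhang, C., and Cui, B. Don't waste your bits! Squeeze activations and gradients for deep neural networks via TinyScript. *ICML*, 2020.

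Gabrié, M. et al. Entropy and mutual information in models of deep neural networks. *NeurIPS*, 2018.

Gomez, A., Ren, M., Urtasun, R., and Grosse, R. The reversible residual network. *NeurIPS*, 2017.

Griewank, A. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software*, 1992.

Ho, J., Lohn, E., and Abbeel, P. Compression with flows via local bits-back coding. *NeurIPS*, 2019.

Krylov, D., Karamzade, A., and Fox, R. Moonwalk: Inverse-forward differentiation. arXiv:2402.14212, 2024.

Lin, J. Divergence measures based on the Shannon entropy. *IEEE Transactions on Information Theory*, 1991.

MacKay, M., Vicol, P., Ba, J., and Grosse, R. Reversible recurrent neural networks. *NeurIPS*, 2018.

Maclaurin, D., Duvenaud, D., and Adams, R. Gradient-based hyperparameter optimization through reversible learning. *ICML*, 2015.

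Novikov, G. and Oseledets, I. Inverted activations. arXiv:2407.15545, 2024.

Polyanskiy, Y. and Wu, Y. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, 2016.

Puthawala, M., Kothari, K., Lassas, M., Dokmanić, I., and de Hoop, M. Globally injective ReLU networks. *JMLR*, 2022.

Ruelle, D. Positivity of entropy production in nonequilibrium statistical mechanics. *Journal of Statistical Physics*, 1996.

Szarek, S. Condition numbers of random matrices. *Journal of Complexity*, 1991.

Tulino, A. and Verdú, S. *Random Matrix Theory and Wireless Communications*. Now Publishers, 2004.

Wei, W.-D. et al. Activation compression in LLMs: Theoretical analysis and efficient algorithm. arXiv:2605.01255, 2026.

Zhu, M., Sun, B., Lio, P., and Yu, J. BitSparse: Compact activation storage for ReLU feed-forward networks. arXiv:2610.22256, 2026.

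## A. Proof of Theorem 1

Let $T$ be the state at the turn and $\mathcal C$ the coins. A nonnegative integer variable with mean $M$ has entropy at most $\ln(e(M+1))$. Apply this to the length of $T$, then use the chain rule and independence:

$$M\ln2+\ln(e(M+1))\ge H(T\mid\mathcal C)=H(T\mid\theta,\mathcal C)+\sum_{\ell=1}^LI\big(T,\theta_{>\ell},\mathcal C\,;\,\theta_\ell\big).\tag{3}$$

The vector $x_\ell$ is a function of $(T,\theta_{>\ell},\mathcal C)$, so the $\ell$-th summand is at least $I(x_\ell;\theta_\ell)$. Likewise $x_0$ is a function of $(T,\theta,\mathcal C)$, so the first term is at least $H(x_0)$.

For the upper bound, Shannon-code each $x_{\ell-1}$ given $(x_\ell,\theta_\ell)$, and finally code $x_L$. Each of these $L+1$ codes loses at most one bit. Since $x_{\ell-1}$ is independent of $\theta_\ell$,

$$H(x_{\ell-1}\mid x_\ell,\theta_\ell)=H(x_{\ell-1})-H(x_\ell\mid\theta_\ell)=H(x_{\ell-1})-H(x_\ell)+I(x_\ell;\theta_\ell).$$

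Summing over $\ell$ and adding $H(x_L)$ gives $\Lambda$. ∎

## B. Auxiliary Results

We write $h$ for differential entropy and $h_2$ for binary entropy. The symbols $N,N',N_1,N_2$ denote fresh standard Gaussian variables or vectors.

Let $\mu$ be the Marchenko–Pastur law of ratio one. It is the limiting spectral law of $\Gamma^T\Gamma$ when $\Gamma$ has $(1+o(1))k$ rows and columns and independent $\mathcal N(0,1/k)$ entries. It satisfies (Tulino & Verdú, 2004)

$$\int\ln\xi\,d\mu=-1,\qquad\int\ln(1+\xi)\,d\mu=2\ln\tfrac{1+\sqrt5}2-\tfrac{3-\sqrt5}2<0.5805 .\tag{4}$$

The first lemma is a form of the continuity studied by Polyanskiy & Wu (2016).

**Lemma 1.** *Let $V,V'$ be square-integrable random vectors in $\mathbb R^n$ with $\mathbb E\|V-V'\|^2\le n\Delta\lambda^2$, where $0<\lambda\le\frac12$. For any side information $\mathcal G$, with $N$ independent of $(V,V',\mathcal G)$,*

$$\big|h(V+\sqrt\Delta N\mid\mathcal G)-h(V'+\sqrt\Delta N\mid\mathcal G)\big|\le2n\lambda .$$

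*Proof.* Put $E=V'-V$ and $N=\sqrt{1-\lambda}\,N_1+\sqrt\lambda\,N_2$. Use data processing and subadditivity over independent channels, conditionally on $\mathcal G$:

$$I(V';V'+\sqrt\Delta N\mid\mathcal G)\le I\big(V;V+\sqrt{(1-\lambda)\Delta}\,N_1\mid\mathcal G\big)+I\big(E;E+\sqrt{\lambda\Delta}\,N_2\mid\mathcal G\big).$$

Adding independent noise increases entropy. So the first term is at most $I(V;V+\sqrt\Delta N\mid\mathcal G)-\frac n2\ln(1-\lambda)$. The second is at most $\mathbb E\|E\|^2/(2\lambda\Delta)\le n\lambda/2$. Since $-\frac12\ln(1-\lambda)\le\lambda$, this proves one direction. The other follows by symmetry. ∎

**Lemma 2.** *Let $X$ have $n$ independent coordinates distributed as $Z_+$. Let $W$ be an independent matrix with independent $\mathcal N(0,2/n)$ entries, and put $Y=(WX)_+$. For each $\Delta>0$ there is a number $c(\Delta)$ such that*

$$\tfrac1nI(W;Y+\sqrt\Delta N)\to c(\Delta),\qquad \tfrac1nh(Y+\sqrt\Delta N\mid W)\to h(Z_++\sqrt\Delta N)-c(\Delta).$$

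*Moreover $c(\Delta)\uparrow c_*$ as $\Delta\downarrow0$.*

*Proof.* We use the following case of Theorem 1 of Barbier et al. (2019). Let $X^*$ have i.i.d. nonconstant coordinates with second moment 1 and finite third moment. Let $\Gamma$ be an independent $n\times n$ standard Gaussian matrix, let $\varphi$ be Lipschitz, and let $\Delta>0$. Then

$$-\tfrac1nh\big(\varphi(\Gamma X^*/\sqrt n)+\sqrt\Delta N\mid\Gamma\big)\to\sup_{0\le q\le1}\inf_{r\ge0}\Big\{\tfrac{r(1-q)}2-I(X_1^*;\sqrt rX_1^*+N)-h\big(\varphi(Z)+\sqrt\Delta N'\mid V_q\big)\Big\},$$

where $V_q=\sqrt q\,Z+\sqrt{1-q}\,N$. We apply it with $X^*=\sqrt2X$ and $\varphi(t)=t_+$.

The vector $Y$ has the law of $\tau X'$, where $X'$ is an independent copy of $X$ and $\tau=\sqrt{2/n}\,\|X\|\to1$ in $L^2$. By Lemma 1, $h(Y+\sqrt\Delta N)/n\to h(Z_++\sqrt\Delta N)$.

At $q=1$ the infimum is $-\infty$, because $Z_+$ has a continuous component. For $q<1$, put $t=q/(1-q)$ and replace $r$ by $r/2$. This shows that $c(\Delta)$ is given by (2) with the first term replaced by

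$$I\big(Z_++\sqrt\Delta N';\sqrt t\,Z+N\big).$$

As $\Delta\downarrow0$, this term increases to $I(Z_+;\sqrt tZ+N)$, by data processing and lower semicontinuity. It does not depend on $r$, and the suprema over $t$ and $\Delta$ commute. ∎

The next lemma collects standard estimates from the theory of lattice Gaussians (cf. Banaszczyk, 1993).

**Lemma 3.** *For $t>0$ let $\gamma_t=\mathcal N(0,t)$, $\rho(t)=\gamma_t([-\frac12,\frac12])$ and $\vartheta(t)=\sum_{k\in\mathbb Z}e^{-k^2/(2t)}$. For every real $u$:*

1. $e^{-u^2/(2t)}\rho(t)\le\gamma_t([u-\frac12,u+\frac12])\le\rho(t)$;
2. $(1+2\pi t)^{-1/2}\le\rho(t)\le1/\vartheta(t)$;
3. $\sum_{k\in\mathbb Z}e^{-(k-u)^2/(2t)}\le\vartheta(t)\le1+\sqrt{2\pi t}$.

*Proof.* The middle term of item 1 equals $e^{-u^2/(2t)}\int_{-1/2}^{1/2}\cosh(uw/t)\,d\gamma_t(w)$, which gives the lower bound. The upper bound holds because the density is symmetric and unimodal. Summing the lower bound over integers $u$ gives $\rho\vartheta\le1$.

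The function $e^{-\pi w^2}$ takes values in $[0,1]$ and has integral 1. Among such functions, the indicator of $[-\frac12,\frac12]$ has the largest $\gamma_t$-integral. Hence $\rho(t)\ge\int e^{-\pi w^2}d\gamma_t=(1+2\pi t)^{-1/2}$.

By Poisson summation, the sum in item 3 has positive Fourier coefficients, so it is largest at $u=0$. Comparing $\vartheta$ with an integral gives the last bound. ∎

## C. The Cost of One Layer

Take $X$ and $W$ as in Lemma 2. Let $\delta=\delta_n\to0$ with $\ln(1/\delta)=o(\sqrt n)$, and put

$$x=[X]_\delta,\qquad y=[(Wx)_+]_\delta .$$

Let $A$ be the support of $x$, let $s=|A|$, and let $s'$ be the size of the support of $y$.

The variable $s$ is binomial with mean at most $n/2$. The event $\sqrt{2/n}\,\|x\|\ge\frac12$ fails with exponentially small probability. On this event, $s'$ is conditionally binomial with mean at least $n/2-n\delta$. Therefore

$$\|(s-s')_+\|_{L^2}=O(\sqrt n+n\delta).\tag{5}$$

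**Proposition 1.** $H(x\mid y,W,A)\le n/4+o(n)$.

*Proof.* Work in grid units, so that $x$ is an integer vector, and put $\nu=\|x\|^2$. Let $\mathcal K$ be the number of nonnegative integer vectors $x'$ with support $A$, squared norm $\nu$ and $[(Wx')_+]_1=y$. Then

$$H(x\mid y,W,A)\le H(\nu)+\mathbb E\ln\mathcal K,\qquad H(\nu)=O(\ln(n/\delta))=o(n).$$

If $x=0$ then $\mathcal K=1$. Otherwise condition on $x$ and $Wx$. Classify the vectors $x'$ with the required support and norm by $j=\langle x,x'\rangle\in\{0,\dots,\nu\}$.

The class $j=\nu$ contains only $x$. For $j<\nu$, write $x'=(j/\nu)x+w$ with $w\perp x$. Define $t$ by $\|w\|^2=\nu-j^2/\nu=nt/2$, so that $0<t\le2\nu/n$. Every member of the class satisfies

$$\exp\Big(-\frac{\|x'-(j/\nu)x\|^2}{2t}\Big)=e^{-n/4}.$$

Summing the left side over all of $\mathbb Z^A$ and using Lemma 3(3), the class has at most $e^{n/4}\vartheta(t)^s$ members.

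Given $Wx$, the coordinates of $Wx'$ are independent Gaussians of variance $t$. For $x'$ to produce $y$, each of $s'$ coordinates must fall in a prescribed unit interval. By Lemma 3(1) and 3(2), this has probability at most $\vartheta(t)^{-s'}$. Summing over $j$ gives

$$\mathbb E[\mathcal K\mid x,Wx]\le(\nu+1)\,e^{n/4}\Big(1+\sqrt{4\pi\nu/n}\Big)^{(s-s')_+}.$$

Now apply Jensen's inequality, Cauchy–Schwarz and (5):

$$\mathbb E\ln\mathcal K\le n/4+O(\ln(n/\delta))+O\big((\sqrt n+n\delta)\ln(1/\delta)\big)=n/4+o(n).\qquad∎$$

**Proposition 2.** $H(A\mid y,W)\le(c_*-\frac14)\,n+o(n)$.

*Proof.* We compare two noisy observations, one of $x$ and one of $y$, at noise levels that do not depend on $n$. Fix $K>1$ and $\Delta>0$ with $K\Delta<\frac14$. Let $D_A$ be the coordinate projection onto $A$, and put

$$S=x+\sqrt{K\Delta}\,D_AN' .$$

Almost surely $A$ is the support of $S$. The pair $(x,S)$ is independent of $W$, and $y$ is a function of $(x,W)$. Hence

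$$H(A\mid y,W)\le I(x;S\mid y,W)=I(x;S)-I(y;S\mid W).\tag{6}$$

*Step 1: the first term.* Put $\psi(\Delta)=I(|Z|;|Z|+\sqrt\Delta N)$. The coordinate pairs of $(x,S)$ are independent. As $\delta\to0$, we have $\mathbb P(x_1>0)\to\frac12$, and the law of $x_1$ given $x_1>0$ tends to that of $|Z|$ in quadratic Wasserstein distance. Lemma 1 therefore gives

$$I(x;S)=n\big(\ln2+\tfrac12\psi(K\Delta)\big)+o(n).\tag{7}$$

*Step 2: the second term.* Put $Y'=(Wx)_++\sqrt\Delta N$. The vectors $y$, $(Wx)_+$ and $(WX)_+$ are within mean squared distance $O(n\delta^2)$ of each other. Data processing and Lemmas 1 and 2 give

$$I(y;S\mid W)\ge I(y+\sqrt\Delta N;S\mid W)=n\big(h(Z_++\sqrt\Delta N)-c(\Delta)\big)-h(Y'\mid W,S)+o(n).$$

Let $B=\{i:(Wx)_i>0\}$. Then

$$h(Y'\mid W,S)\le H(B\mid W,S)+h(Y'-D_BWS\mid W,A,B).$$

Given $(x,S)$, the signs of $(Wx)_i$ and $(WS)_i$ differ with probability $\angle(x,S)/\pi$. This is at most $\min(1,\|S-x\|/\|x\|)$, and the ratio tends to $\sqrt{K\Delta}$ in probability. By Fano's inequality,

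$$H(B\mid W,S)\le n\,h_2(\sqrt{K\Delta})+o(n).$$

Put $J'=D_BWD_A$. Then $Y'-D_BWS=\sqrt\Delta\,(N-\sqrt KJ'N')$. This vector is Gaussian given $(W,A,B)$, so

$$h(Y'-D_BWS\mid W,A,B)=\tfrac n2\ln(2\pi e\Delta)+\tfrac12\,\mathbb E\ln\det(I+KJ'^TJ').$$

Changing the sign of a row of $W$ preserves its outer product and reverses its membership in $B$. So, given $x\ne0$, the restriction of $J'^TJ'$ to $A$ is a Wishart matrix built from an independent $\mathrm{Bin}(n,\frac12)$ number of rows. Since $s/n\to\frac12$, its spectral law tends to $\mu$. Its expected trace is $O(n)$, which controls large eigenvalues. Thus

$$\tfrac12\,\mathbb E\ln\det(I+KJ'^TJ')=\tfrac n4\int\ln(1+K\xi)\,d\mu+o(n).$$

Collecting these estimates and using $c(\Delta)\le c_*$,

$$\tfrac1nI(y;S\mid W)\ge I(Z_+;Z_++\sqrt\Delta N)-c_*-h_2(\sqrt{K\Delta})-\tfrac14\int\ln(1+K\xi)\,d\mu-o(1).\tag{8}$$

*Step 3: removing the noise.* Conditioning on the sign of $Z$ gives

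$$I(Z_+;Z_++\sqrt\Delta N)=I(\mathbf 1_{Z>0};Z_++\sqrt\Delta N)+\tfrac12\psi(\Delta).$$

The first term on the right tends to $\ln2$ as $\Delta\downarrow0$.

Also $h(|Z|+\sqrt\Delta N)\to h(|Z|)$. The lower bound holds because noise increases entropy. The upper bound follows from lower semicontinuity of relative entropy with respect to a Gaussian, since the second moments converge. Hence $\psi(K\Delta)-\psi(\Delta)\to-\frac12\ln K$.

Insert (7) and (8) into (6), let $n\to\infty$, and then let $\Delta\downarrow0$:

$$\limsup_n\tfrac1nH(A\mid y,W)\le c_*+\tfrac14\int\ln(\xi+1/K)\,d\mu .$$

As $K\to\infty$, the integral tends to $-1$ by (4). ∎

Since $A$ is a function of $x$, the two propositions give

$$H(x\mid y,W)\le c_*n+o(n).\tag{9}$$

This holds along every admissible sequence $\delta_n$. It is therefore uniform over $\delta\in[2^{-P-1},2^{-P+1}]$ for $P$ as in Theorem 3.

## D. Proofs of Theorems 3, 4 and 5

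### Proof of Theorem 3

*Memory.* Fix $\ell\ge2$ and condition on $W_1,\dots,W_{\ell-2}$, with no overflow so far. Put $\sigma=\sigma_{\ell-2}\in[\frac12,2]$. The triple $(x_{\ell-1}/\sigma,\,x_\ell/\sigma,\,W_\ell)$ has the law of $(x,y,W)$ in Appendix C, with grid step $\delta/\sigma$.

By (9), the expected codeword length is at most $(\beta_*+o(1))n$. Storing $\sigma$ costs $O(P)=o(n)$ further bits. Apart from the stack, the state holds one activation vector, the vector $\hat m$ and a constant number of scales. These take $O(nP)$ bits.

*Accuracy.* Without overflow, decoding is exact, so the outputs are those of the baseline. We analyze the baseline. Each of the following five events has probability $1-o(1)$.

1. *For all $\ell$, $2\|v_\ell\|^2/n\in[\frac12,\frac32]$.* This sequence is a martingale whose multiplicative increments are independent, with mean 1 and variance $5/n$. Doob's inequality bounds the failure probability by $4((1+5/n)^L-1)$.

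2. *For all $\ell$, both $\|x_\ell-v_\ell\|$ and $\|W_\ell(x_{\ell-1}-v_{\ell-1})\|$ are at most $n^3\delta$.* For fixed $u,u'$, the symmetry $W\mapsto-W$ gives $\mathbb E\|(Wu)_+-(Wu')_+\|^2\le\|u-u'\|^2$. By induction, $(\mathbb E\|x_\ell-v_\ell\|^2)^{1/2}\le\ell\delta\sqrt n/2$. Now use Markov's inequality and a union bound.

3. *Every coordinate of every $W_\ell v_{\ell-1}$ exceeds $2n^3\delta$ in absolute value.* When $2\|v_{\ell-1}\|^2/n\ge\frac12$, each coordinate has conditional density below 1. The failure probability is therefore at most $4n^5\delta+o(1)$, and $\delta\le n^{-6}$.

4. *All products $\Pi_{k,\ell}=D_kW_k\cdots D_{\ell+1}W_{\ell+1}$ have norm at most $n^2$.* Row-sign symmetry gives $\mathbb E\|D_kW_ku\|^2\le\|u\|^2$, conditionally on the earlier layers, for any $u$ determined by them. Hence $\mathbb E\|\Pi_{k,\ell}\|_F^2\le n$, and a union bound applies.

5. *$|f|\ge1$ and $\|a\|\le2\sqrt n$.* Given $v_L$, the variable $f$ is $\mathcal N(0,\|v_L\|^2)$.

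By events 2 and 3, the baseline has the true masks. Its error in $m_\ell$ is then $\sum_{k\ge\ell}\Pi_{k,\ell}^T\epsilon_k$, where $\Pi_{\ell,\ell}=I$ and the rounding errors satisfy $\|\epsilon_k\|\le\delta\sqrt n/2$. By event 4, this error is at most $n^{7/2}\delta$.

Homogeneity gives $\langle g_\ell,v_\ell\rangle=f$, so $\|g_\ell\|\ge n^{-1/2}$. Both factors of $\hat G_\ell$ thus have relative error at most $n^4\delta$. For large $n$, their product has relative error at most $n^5\delta$. Events 1, 2, 4 and 5 also exclude overflow. ∎

### Proof of Theorem 4

Let $T$ be the state at the turn, and include $a$ in the coins $\mathcal C$. Fix $2\le\ell\le L-1$. The estimate $\hat G_{\ell+1}$ is a function of $(T,W_{>\ell},\mathcal C)$, also under the relaxations in the theorem.

Choose measurably a best Frobenius approximation $w\hat u^T$ of $\hat G_{\ell+1}$, with $\hat u$ a nonnegative unit vector. We have $\mathbb P(v_L=0)\le L2^{-n}=o(1)$. When $v_L\neq0$, almost surely $f\ne0$ and so $G_{\ell+1}\ne0$.

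Therefore, with probability at least $1-\varepsilon-o(1)$, we have $G_{\ell+1}\ne0$ and

$$\|w\hat u^T-G_{\ell+1}\|_F\le2\varepsilon\|G_{\ell+1}\|_F .$$

On this event $\sin\angle(\hat u,v_\ell)\le2\varepsilon$. Both vectors are nonnegative, so $\big\|\hat u-v_\ell/\|v_\ell\|\big\|\le3\varepsilon$.

Put $X=v_{\ell-1}/(\sqrt{2/n}\,\|v_{\ell-2}\|)$. If $v_{\ell-2}=0$, let $X$ be a fresh vector of independent copies of $Z_+$. Then $(X,W_\ell)$ has the law in Lemma 2. On the event above, $Y=(W_\ell X)_+$ is a positive multiple of $v_\ell$.

Let $\hat Y=\sqrt{n/2}\,\hat u$. Since $\sqrt{2/n}\,\|Y\|\to1$ in $L^2$,

$$\mathbb E\|\hat Y-Y\|^2\le\big(9\varepsilon^2+4\varepsilon+o(1)\big)n\le14\varepsilon n$$

for large $n$, uniformly in $\ell$. Put $\lambda=\sqrt{14\varepsilon/\Delta}$ and assume $\lambda\le\frac12$. Apply Lemma 1 with and without conditioning on $W_\ell$, and then Lemma 2:

$$I(T,W_{>\ell},\mathcal C;W_\ell)\ge I(\hat Y+\sqrt\Delta N;W_\ell)\ge I(Y+\sqrt\Delta N;W_\ell)-4n\lambda=n\big(c(\Delta)-4\lambda-o(1)\big).$$

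Choose $\Delta$ so that $c(\Delta)$ is close to $c_*$, and then choose $\varepsilon$ so that $\lambda$ is small. Sum over the $L-2$ values of $\ell$ in (3). If $M\ge\beta_*n(L-2)$ there is nothing to prove. Otherwise the logarithmic term in (3) is $o(n(L-2))$, and the claim follows. ∎

### Proof of Theorem 5

Entropy is nonnegative, so Proposition 2 gives $c_*\ge\frac14$.

For the upper bound, take $r=t$ in (2). Put $u=(1+t)^{-1/2}$, $\chi=\mathbf 1_{Z>0}$, $Y_1=\sqrt tZ+N$ and $Y_2=\sqrt tZ_++N$. The two channels agree when $\chi=1$, and $Z_+$ is constant when $\chi=0$. The expression in (2) therefore equals

$$\frac{1-u^2}4+H(\chi\mid Y_2)-H(\chi\mid Y_1).$$

We use the standard bounds $2\min(p,1-p)\le h_2(p)/\ln2\le2\sqrt{p(1-p)}$ (Lin, 1991).

The Bayes error for $\chi$ given $Y_1$ is $\arcsin(u)/\pi\ge u/\pi$. Thus $H(\chi\mid Y_1)\ge(2u/\pi)\ln2$.

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. The conditional densities of $Y_2$ are $p_0(w)=\phi(w)$ and $p_1(w)=2u\,\phi(uw)\,\Phi(\sqrt{1-u^2}\,w)$. Hence

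$$\frac{H(\chi\mid Y_2)}{\ln2}\le\int\sqrt{p_0p_1}=\sqrt{\frac{4u}{1+u^2}}\ \mathbb E\sqrt{\Phi\big(\sqrt{1-u^2}\,V\big)}\le\sqrt{\frac{2u}{1+u^2}} .$$

Here $V\sim\mathcal N(0,2/(1+u^2))$, and the last step uses Jensen's inequality and the symmetry of $V$.

The last function is concave on $[0,1]$. Its tangent at $u=\frac13$ bounds it by $0.465+0.930u$. Since $0.930-2/\pi<0.294$,

$$c_*\le\max_u\Big\{\frac{1-u^2}4+(0.465+0.294u)\ln2\Big\}=\frac14+0.465\ln2+(0.294\ln2)^2<0.614 .\qquad∎$$

## E. Proofs of Theorems 2 and 6

### Proof of Theorem 2

The vector $\hat x$ minimizes the nonnegative quadratic $\|Ju-y_R\|^2+4^{-p}\|u\|^2/n$, whose quadratic part is $u^T\Omega u$. Since $\|x\|^2\le n4^p$,

$$\sum_jd_j^2(x_j-\bar x_j)^2=\|U(x_A-\hat x)\|^2\le\|y_R-Jx_A\|^2+1 .$$

By Lemma 3(1) and 3(2), the probability assigned to $x_j$ is at least

$$e^{-\pi d_j^2(x_j-\bar x_j)^2}\,(1+d_j^{-2})^{-1/2}.$$

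The pivot $d_j^2$ is the minimum of $u^T\Omega u$ over vectors with $u_j=1$ and $u_k=0$ for $k>j$. So the $j$-th pivot of $\Omega+I$ is at least $d_j^2+1$. It follows that

$$\prod_j(1+d_j^{-2})\le\frac{\det(\Omega+I)}{\det\Omega}=\det(I+\Omega^{-1}).$$

Arithmetic coding exceeds the negative binary logarithm of the assigned probability by at most two bits. This proves (1).

The decoder knows $A$, $R$ and $J$. It computes each $\bar x_j$ from coordinates already decoded, and finds $x_j$ by binary search. The linear algebra takes $O(n^3)$ operations. The coding takes $O(n(p+\log n))$ operations. ∎

### Proof of Theorem 6(b)

Szarek (1991) proves the following for an absolute constant $C_0$. For $1\le k\le m$ and $\alpha>0$, the $k$-th smallest singular value of an $m\times m$ standard Gaussian matrix is at most $\alpha k/\sqrt m$ with probability at most $(C_0\alpha)^{k^2}$.

Take $\alpha=1/(eC_0)$, and apply a union bound over all $k\ge2\sqrt n$ and at most $4^n$ square submatrices. With probability at least $1-e^{-n}$, every $m\times m$ submatrix of $W^0$ has $k$-th smallest singular value at least $\alpha k/n$, for all $2\sqrt n\le k\le m$. Assume this event.

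Put $F=\|W-W^0\|_F$ and $m=\min(s,s')$, and take an $m\times m$ submatrix of $J$. Its perturbation from $W^0$ has $(k+1)$-th largest singular value at most $F/\sqrt k$. By Weyl's inequality, its $2k$-th smallest singular value is at least $\alpha k/(2n)$ whenever $2k\le m$ and

$$k\ge k_0:=\max\big\{2\sqrt n,\ (2nF/\alpha)^{2/3}\big\}.$$

Adding rows or columns does not decrease the $m$ largest singular values. Consequently $J^TJ$ has at most $(s-s')_++2k_0+2$ exceptional eigenvalues, and the others are bounded below by

$$\big(\alpha j/(6n)\big)^2\quad\text{for distinct integers }1\le j\le n.\tag{10}$$

Each exceptional eigenvalue contributes at most $\ln(1+n4^p)=O(p)$ to $\ln\det(I+\Omega^{-1})$. The others contribute at most

$$\sum_{j\le n}\ln\Big(1+\big(6n/(\alpha j)\big)^2\Big)=O(n).$$

Finally $\|y_R-Jx_A\|^2\le n/4$. Substituting in (1) proves the claim. ∎

### Proof of Theorem 6(a)

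The outputs do not depend on which lossless code is used. It remains to bound the expectation of (1) for one layer. Condition as in the proof of Theorem 3, and work in grid units.

With probability $1-o(1)$, the preactivations have a standard deviation tending to infinity. Their fractional parts are then asymptotically uniform, and each is active with probability tending to $\frac12$. Thus

$$\mathbb E\|y_R-Jx_A\|^2=(1/24+o(1))\,n .$$

The set $R$ differs from $\{i:(Wx)_i>0\}$ in $o(n)$ rows in expectation. By the Wishart argument in Proposition 2, the spectral law of $J^TJ$ tends to $\mu$. Fix a small $\kappa>0$. The eigenvalues above $\kappa^2$ contribute at most

$$\tfrac n2\int\ln(1+1/\xi)\,d\mu+o(n)$$

to the expected log-determinant.

For the eigenvalues below $\kappa^2$, apply (10) with $F=0$. Only indices $j\le6n\kappa/\alpha$ can occur, so these eigenvalues contribute at most

$$O\big(P(\sqrt n+(s-s')_+)\big)+O\big(n\kappa\ln(1/\kappa)\big).$$

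By (5), the first term has expectation $o(n)$. The event on which (10) fails contributes $O(nPe^{-n})$. Let $n\to\infty$ and then $\kappa\downarrow0$. By (4), the expected number of bits per activation is at most

$$1+\frac1{\ln2}\Big(\frac\pi{24}+\frac{1.5805}4\Big)+o(1)<1.76+o(1).\qquad∎$$
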